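\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\ba}{\mathbf a}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Exact representation of homeomorphisms by invertible neural networks of fixed depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling-based invertible neural networks compose layers that change only some of the coordinates. They are known to approximate diffeomorphisms, at a depth that depends on the target. We prove that for $d=3$ and for every $d\ge5$, each orientation-preserving \emph{homeomorphism} of $\R^d$ is \emph{equal} to a composition of $N(d)$ continuous layers, each of which changes a single coordinate. The target needs no regularity, no coordinates are added, and the identity holds on the whole space. In dimensions $2$ and $4$, some homeomorphisms are not compositions of any finite number of such layers. The result is a counterpart of Kolmogorov's superposition theorem for invertible maps. It answers the higher-dimensional form of a question of Ulam, with equality in place of approximation. The main step shows that a network of fixed depth can be perturbed so that its own layers absorb all sufficiently small errors to arbitrary accuracy.
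\end{abstract}

\section{Introduction}
\emph{Invertible neural networks} (INNs) are compositions of layers that are easy to invert. Among the most widely used layers are \emph{coupling flows}, which keep some coordinates and transform the others monotonically \cite{Dinh,Jaini}. The simplest coupling flow changes one coordinate. We call it a \emph{slide}, since it moves points along parallel lines.

Teshima et al.\ \cite{Teshima} and Ishikawa et al.\ \cite{Ishikawa} proved that several coupling architectures are universal approximators of diffeomorphisms. They first factor the target, on a compact set, into finitely many smooth slides, and then approximate each slide. The factorization cuts the target into pieces whose Jacobians are close to the identity matrix and applies the inverse function theorem. This leaves two questions. First, the number of layers is not controlled, and \cite{Ishikawa} poses its evaluation as a problem. Second, the argument needs derivatives. It is remarked in \cite{Ishikawa} that uniform approximation cannot be extended to homeomorphisms in general, because some of them are not limits of diffeomorphisms.

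We answer both questions. Outside dimensions $2$ and $4$, a number of slides that depends only on the dimension represents every orientation-preserving homeomorphism with no error. This includes maps that are nowhere differentiable and maps that send a null set onto a set of full measure. To our knowledge, it was not known that such maps are finite compositions of slides, even near one point.

There are two difficulties. (i) Factorizations of better and better approximations need not converge, so an approximation theorem does not give an identity. (ii) To keep the depth fixed, each error must be corrected inside layers that already carry the earlier corrections. Seen from the input, the directions in which these layers move points can be almost parallel, with no bound on their conditioning. We show that a uniformly small, piecewise affine perturbation of the layers always restores a usable set of directions. A Baire category argument then gives the identity.

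\paragraph{Our contributions.}
\begin{enumerate}
\item For $d=3$ and $d\ge5$, we factor every orientation-preserving homeomorphism of $\R^d$ into $N(d)$ slides (Theorem~\ref{thm:main}). The two excluded dimensions are true exceptions (Theorem~\ref{thm:exceptions}).
\item We show that the factorization near the identity, classical in the $C^1$ topology, holds in the uniform topology, with small factors (Theorem~\ref{thm:periodic}).
\item We deduce fixed-depth universality for topological embeddings, and exact generation of distributions that may have no density (Corollaries~\ref{cor:maps} and \ref{cor:measures}).
\end{enumerate}

\paragraph{Notation.}
We write $e_1,\dots,e_d$ for the standard basis, $[d]=\{1,\dots,d\}$, and $fg=f\circ g$. A \emph{box} is a product of bounded open intervals. The support of a homeomorphism is the closure of the set of points it moves. Smooth means $C^\infty$, and matrices carry the operator norm.

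\section{Preliminaries and Related Work}
This section defines the layers and the target classes and reviews earlier results.

\subsection{Invertible Layers}
\begin{definition}[Slides and rounds]
A \emph{slide along $e_l$} is a homeomorphism of $\R^d$ of the form
\[ s(x)=x+\varphi(x)e_l, \]
where $x_l+\varphi(x)$ is increasing in $x_l$. It is \emph{smooth} if it is a $C^\infty$-diffeomorphism. A \emph{round} is a composition $s_d\cdots s_1$, where $s_l$ is a slide along $e_l$.
\end{definition}
Up to a permutation of the variables, a slide is a coupling flow that keeps $d-1$ coordinates. The compactly supported slides along $e_d$ form the class $\mathcal S^0_{\rm c}$ of \cite{Ishikawa}. The identity is a slide, so any composition of $n$ slides is a composition of $n$ rounds.

\subsection{Target Classes}
Our main targets are all orientation-preserving homeomorphisms of $\R^d$. Slides preserve orientation, and one reflection handles the other case. We use two further classes.

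\begin{definition}[Embeddings: $\mathcal D^0$]
As in \cite{Ishikawa}, $\mathcal D^0$ consists of the continuous injections $f\colon U\to\R^d$, where $U\subset\R^d$ is open and homeomorphic to $\R^d$.
\end{definition}

\begin{definition}[Periodic homeomorphisms: $\G$]
A homeomorphism $f$ of $\R^d$ is \emph{periodic} if $f(x+m)=f(x)+m$ for all $m\in\Z^d$. With the uniform topology, these maps form a Polish group $\G$. We identify subsets of $\T^d=\R^d/\Z^d$ with periodic subsets of $\R^d$.
\end{definition}

\subsection{Related Work}
The closest result is the factorization of diffeomorphisms in \cite{Teshima,Ishikawa}. Near the identity in a smooth topology, factorizations into fiber-preserving maps were studied by Haller and Teichmann \cite{HT}. A recent paper on spline couplings \cite{RQS} obtains a common depth for a class of diffeomorphisms with uniform geometric bounds, and the depth depends on these bounds. Koehler et al.\ \cite{Koehler} showed that three affine coupling layers approximate distributions in the Wasserstein distance. Lyu et al.\ \cite{Lyu} proved $C^k$-universality of affine couplings with an added coordinate. None of these results represents nonsmooth targets exactly.

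In Problem~20 of the Scottish Book \cite{Scottish}, Ulam asked whether compositions of single-coordinate maps approximate every homeomorphism of the plane, and likewise in higher dimensions. Eggleston \cite{Eggleston} studied the planar case. Boundedness theorems for transformation groups \cite{BIP,LM} do not give our result. They bound norms that are invariant under conjugation, or lengths that are already known to be finite, and the number of slides has neither property a priori.

Kolmogorov's theorem \cite{Kolmogorov} writes each continuous function on a cube as a superposition of simpler ones, in a number fixed by the dimension. Its construction does not respect invertibility. We borrow two ideas from that subject: covering each point by one of several families of good sets, and replacing an explicit iteration by a category argument \cite{Kahane}. We also use the pyramid construction from differential inclusions \cite{Cellina}, the commutator tricks of Anderson \cite{Anderson} and of Burago, Ivanov and Polterovich \cite{BIP}, and the familiar decomposition into concentric shells (see \cite{LM}). Pushing crossings over a free end, as in Lemma~\ref{lem:three}, is a classical device of knot theory.

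\section{Main Results}
We state the factorization theorems, outline their proof, and describe the exceptional dimensions.

\subsection{Factorization of Homeomorphisms}
\begin{theorem}[Exact representation]\label{thm:main}
Let $d=3$ or $d\ge5$. There is an integer $N=N(d)$ with the following properties.
\begin{enumerate}[(A)]
\item Every orientation-preserving homeomorphism of $\R^d$ is a composition of $N$ slides.
\item Every homeomorphism with compact support in a box is a composition of $N$ slides with compact support in that box.
\end{enumerate}
\end{theorem}

The core of the proof is the following local statement.

\begin{theorem}[Factorization near the identity]\label{thm:periodic}
Let $d=3$ or $d\ge5$. There is $N_1=N_1(d)$ such that for every $\varepsilon>0$ there is $\delta>0$ with the following property. Every $f\in\G$ with $\sup|f-\Id|<\delta$ is a composition of $N_1$ periodic slides $s_i$ with $\sup|s_i-\Id|<\varepsilon$.
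\end{theorem}

The proofs are in Appendix~\ref{app:proof} and have four steps. Step~1 shows that a fixed number of smooth slides approximates every compactly supported homeomorphism. Step~2 perturbs an arbitrary network so that, on each of its affine pieces, the directions of its layers repeatedly span the coordinate hyperplanes. Step~3 shows that the perturbed network can then carry out the approximation of Step~1 inside its own layers, on a small scale. This gives Theorem~\ref{thm:periodic} and part~(B). Step~4 passes to the whole space.

\subsection{The Exceptional Dimensions}
\begin{theorem}\label{thm:exceptions}
Let $d=2$ or $d=4$. There are a compactly supported homeomorphism $f$ of $\R^d$ and a compact set on which $f$ agrees with no finite composition of slides and invertible affine maps.
\end{theorem}

The short proof is in Appendix~\ref{app:exceptions}. The planar obstruction is an elementary winding argument. The obstruction for $d=4$ is due to Donaldson and Sullivan \cite{DS}. The case $d=1$ is trivial, so slides generate the orientation-preserving homeomorphism group of $\R^d$ \emph{if and only if $d\notin\{2,4\}$}, and in that case boundedly many suffice.

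\section{Applications of the Main Theorem}
In this section $d=3$ or $d\ge5$, and $N$ is as in Theorem~\ref{thm:main}.

\subsection{Coupling Flows}
\begin{corollary}[Fixed depth for $\mathcal D^0$]\label{cor:maps}
Let $f\col\penalty0\relax$ be an element of $\mathcal D^0$ and let $K$ be a compact subset of its domain.
\begin{enumerate}
\item On $K$, $f$ equals a composition of $N$ slides, followed by a reflection if $f$ reverses orientation.
\item Let $\mathcal G$ be a set of continuous maps $\R^d\to\R^d$ whose locally uniform closure contains all compactly supported smooth slides along $e_d$. Then networks with $N$ layers from $\mathcal G$, interleaved with signed permutations, approximate $f$ uniformly on $K$.
\end{enumerate}
\end{corollary}
The second part covers sum-of-squares flows \cite{Jaini}, since the proof of their universality in \cite{Ishikawa} approximates a smooth slide by one layer. The corollaries are proved in Appendix~\ref{app:cor}.

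\subsection{Distributions}
\begin{corollary}[Exact generation]\label{cor:measures}
Let $\nu$ be a Borel probability measure on $[0,1]^d$ that has no atoms, has full support, and vanishes on the boundary. Then $\nu$ is the pushforward of the uniform distribution by a composition of $N$ slides.
\end{corollary}
The measure may be singular. The triangular transport used in \cite{Ishikawa} need not be continuous for such a target, whereas here every layer is a homeomorphism.

\subsection{Affine Coupling Flows}
Exact representation needs general monotone layers. An affine coupling flow sends null sets to null sets by Fubini's theorem. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:measures} fail for affine coupling flows at every depth.

\section{Conclusion}
We determined the dimensions in which single-coordinate layers represent all orientation-preserving homeomorphisms. In each of them, the depth can be fixed before the target is known.

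As with Kolmogorov's theorem, the result concerns representation and not efficiency. The factors are only continuous, the proof does not compute them, and our bound on $N(d)$ is exponential. It remains open to find the growth of the best $N(d)$ for homeomorphisms. It is also open whether every compactly supported homeomorphism of $\R^4$ that is a limit of diffeomorphisms is a finite composition of slides.

\appendix
\section{Cited facts and elementary properties of slides}

\begin{fact}[Smoothing; \cite{Moise,Munkres,Connell,Muller}]\label{f:smooth}
If $d\ne4$, every compactly supported homeomorphism of $\R^d$ is a uniform limit of compactly supported diffeomorphisms.
\end{fact}

\begin{fact}[Fragmentation; {\cite[Theorem 5.1 and the proof of Corollary 1.3]{EK}}]\label{f:frag}
Let open sets $V_1,\dots,V_m$ cover a compact subset $K$ of $\R^d$ or $\T^d$, and let $\varepsilon>0$. Every homeomorphism supported in $K$ and sufficiently close to $\Id$ equals $h_m\cdots h_1$, where $h_j$ is a homeomorphism with compact support in $V_j$ that is $\varepsilon$-close to $\Id$.
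\end{fact}

\begin{fact}[Isotopies; \cite{Moise,Kirby,Quinn,EK}]\label{f:iso}
Every orientation-preserving homeomorphism of $\R^d$ is isotopic to $\Id$. If $f_t$, $t\in[0,1]$, is an isotopy from $\Id$, $K$ is compact, and $V\supset\bigcup_tf_t(K)$ is open, then some isotopy from $\Id$, supported in a compact subset of $V$, agrees with $f_t$ on $K$.
\end{fact}
With the Schoenflies theorem \cite{Brown}, this implies that an orientation-preserving embedding $\R^d\to\R^d$ agrees on any given compact set with a compactly supported homeomorphism.

\begin{fact}[Baire category]\label{f:baire}
Let $\mu$ be a continuous map from a nonempty Polish space $\mathcal A$ to a Polish group. Suppose that the image of every nonempty open set is somewhere dense. Then $\mu(\mathcal A)^{-1}\mu(\mathcal A)$ is a neighborhood of the identity.
\end{fact}
Indeed, preimages of closed nowhere dense sets are nowhere dense, so $\mu(\mathcal A)$ is not meager. It is analytic, so it has the Baire property, and Pettis's theorem applies \cite[Theorems 21.6 and 9.9]{Kechris}.

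\begin{fact}[\cite{DS}]\label{f:four}
Some topological embedding of an open $4$-ball in $\R^4$ is not a locally uniform limit of smooth embeddings.
\end{fact}

\begin{lemma}\label{lem:basic}
Parts (a)--(c) hold both for slides and for smooth slides.
\begin{enumerate}[(a)]
\item A slide agrees on any given compact set with a compactly supported slide along the same axis.
\item Suppose that $g$ is a product of $n$ rounds of compactly supported slides and that $\supp g$ lies in a box $Q$. Then the slides can be chosen with support in $Q$.
\item Suppose that each $g_j$ is a product of $n$ rounds of slides with compact support in $V_j$, where the open sets $V_j$ are disjoint and locally finite. Then $\prod_jg_j$ is a product of $n$ rounds.
\item A compactly supported diffeomorphism $g$ with $\sup\|Dg-I\|<1$ is one round of smooth slides supported in $\supp g$.
\end{enumerate}
\end{lemma}
\begin{proof}
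(a) Write the slide as $x+\varphi(x',x_l)e_l$. Choose a smooth $\omega$ with $0\le\omega'\le1$ that is the identity on $[-R,R]$ and is locally constant outside $[-R-1,R+1]$. Replace $\varphi$ by $\varphi(x',\omega(x_l))$. Multiply by a cutoff in $x'$, and then by a cutoff in $x_l$ that equals $1$ on $[-R-1,R+1]$ and has sufficiently small slope. Each operation preserves monotonicity, and in the smooth case positivity of the derivative.

(b) Conjugation by a diffeomorphism $(D_1(x_1),\dots,D_d(x_d))$ takes slides to slides. Choose one that is the identity near $\supp g$ and maps the supports of all factors into $Q$.

(c) Combine the slides that occupy the same position in the products.

(d) The maps $G_k=(g_1,\dots,g_k,x_{k+1},\dots,x_d)$ satisfy $\sup\|DG_k-I\|<1$, so they are diffeomorphisms. Take the slides $G_kG_{k-1}^{-1}$. This is the factorization used in \cite{Ishikawa}.
\end{proof}

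\section{Proof of Theorems~\ref{thm:main} and \ref{thm:periodic}: Exact representation}\label{app:proof}
Throughout this appendix, $d\ge3$ and $d\ne4$. We first derive the theorems from Propositions~\ref{prop:dense} and \ref{prop:shell}, which are proved in the later subsections. Proposition~\ref{prop:shell} uses part~(B) of Theorem~\ref{thm:main}, but not part~(A).

An \emph{$l$-flow} is the time-one map of a compactly supported smooth vector field parallel to $e_l$. It is a smooth slide. We often use the fact that $fuf^{-1}$ depends only on the restriction of $f$ to $\supp u$.

\subsection{Proof of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Let $\mathcal A$ be the set of tuples in Proposition~\ref{prop:dense} whose entries are at distance less than $\varepsilon$ from $\Id$. It is an open subset of a finite product of closed subgroups of $\G$, so it is Polish. By that proposition, Fact~\ref{f:baire} applies to the map that sends a tuple to its product. The inverse of a slide within $\varepsilon$ of $\Id$ is again such a slide.
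\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
After a translation and a dilation, $f$ is supported in $(1/2,1)^d$. Let $c$ be a product of $d$ flows, supported in $(-2,2)^d$, with $c(x)=x/4$ on $[-1,1]^d$. The maps $c^nfc^{-n}$, $n\ge0$, have disjoint supports shrinking to $0$. Their product $F$ is therefore a homeomorphism, and
\[ f=(FcF^{-1})\,c^{-1}. \]
A sufficiently small rescaled copy of $F$ extends to an element of $\G$ as close to $\Id$ as we wish. By Theorem~\ref{thm:periodic} and Lemma~\ref{lem:basic}(a), $F$ agrees on $[-2,2]^d$ with a product $\hat F$ of $N_1$ compactly supported slides. Hence $f=\hat Fc\hat F^{-1}c^{-1}$. Lemma~\ref{lem:basic}(b) puts the supports in the given box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Put $\lambda=100d$. For a shell $A=\{r<|x|<R\}$, let $A^+=\{r/\lambda<|x|<\lambda R\}$. Take an isotopy $f_t$ from $\Id$ to $f$, and set
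\[ S_n=\{r_n/(4\lambda)\le|x|\le4\lambda r_n\}. \]
If the radii $r_n$ grow fast enough, the sets $\bigcup_tf_t(S_n)$ lie in shells $A_n$ whose enlargements $A_n^+$ are disjoint and locally finite. Fact~\ref{f:iso} gives an isotopy $k_t$ that equals $f_t$ on every $S_n$ and is supported in a union of compact subsets of the $A_n$. By Proposition~\ref{prop:shell} and Lemma~\ref{lem:basic}(c), $k_1$ is a product of boundedly many slides.

The isotopy $k_t^{-1}f_t$ fixes every $S_n$ pointwise. It splits into a part supported in a central ball and parts with compact support in the shells $\{2\lambda r_n<|x|<r_{n+1}/(2\lambda)\}$, whose enlargements are disjoint. Apply (B) to the central part of $k_1^{-1}f$, and the preceding argument to the rest.
\end{proof}

\subsection{Step 1: From homeomorphisms to boundedly many smooth slides}
The goal of this step is the following approximate statement.

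\begin{proposition}\label{prop:approx}
There is $n_0=n_0(d)$ such that every homeomorphism with compact support in a box $Q$ is a uniform limit of products of $n_0$ rounds of smooth slides with compact support in $Q$.
\end{proposition}

In this subsection a map is \emph{short} if it is a product of compactly supported smooth slides whose number is bounded in terms of $d$ alone. The bound may grow from one statement to the next. A map is \emph{short near $K$} if it agrees with a short map on a neighborhood of $K$. By Lemma~\ref{lem:basic}(a), a product of boundedly many smooth slides is short near every compact set. By Gaussian elimination, this includes all orientation-preserving affine maps.

An \emph{arc system} is a finite union of disjoint, smoothly embedded, compact arcs. It is \emph{plain} if some linear surjection $\R^d\to\R^{d-1}$ restricts to a smooth embedding of it. A generic projection shows that segments on distinct parallel lines form a plain system, and that every arc system is plain when $d\ge4$.

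\begin{lemma}\label{lem:arcs}
Let $f$ be an orientation-preserving diffeomorphism of $\R^d$. If $\Gamma$ and $f(\Gamma)$ are plain arc systems, then $f$ is short near $\Gamma$.
\end{lemma}
\begin{proof}
Write points as $(t,y)\in\R\times\R^{d-1}$. Parametrize $\Gamma$ by $\gamma\colon J\to\R^d$, where $J\subset\R$ is a finite union of disjoint compact intervals. After a linear change, the $y$-component of $\gamma$ is an embedding. A shear $(t,y)\mapsto(t+\varphi(y),y)$ then makes the first coordinate of $\gamma(t)$ equal to $t$, and $d-1$ further shears make the others zero. Do the same for $f\gamma$. We may thus assume that $\Gamma=J\times\{0\}$ and that $f$ fixes $\Gamma$ pointwise. Then
\[ Df(t,0)=\begin{pmatrix}1&b(t)\\0&M(t)\end{pmatrix},\qquad \det M(t)>0. \]
We simplify this matrix by composing $f$ with products of boundedly many slides that fix $\Gamma$ pointwise. Functions on $J$ are extended smoothly to $\R$ as needed.

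If $R(t)$ is triangular with positive diagonal, then $(t,y)\mapsto(t,R(t)y)$ is a product of $d-1$ slides. By the QR decomposition we may assume that $M(t)\in SO(d-1)$.

A smooth map $M\colon J\to SO(n)$, $n\ge2$, is a product of $2(n-1)$ reflections with unit normals depending smoothly on $t$. For $n=2$, lift the angle. For $n\ge3$, the curve $M(t)e_n$ misses some unit vector $w\ne e_n$. Reflect $M(t)e_n$ to $w$, reflect $w$ to $e_n$, and use induction.

Let $\nu(t)\in\R^{d-1}$ be one of these normals. For $\Lambda>0$, the curve $c(t)=e^{\Lambda t}\nu(t)$ is embedded, since its norm increases. Choose a smooth function $\sigma$ with $\sigma(c(t))=t$ and $\nabla\sigma(c(t))=c'(t)/|c'(t)|^2$ for $t\in J$. The map
\[ h(t,y)=\bigl(t-\sigma(y+c(t)),\ y+c(t)\bigr) \]
is a product of $d$ shears, and $h(t,0)=(0,c(t))$. Let $\iota(t,y)=(-t,y)$. Then $h^{-1}\iota h$ fixes $\Gamma$ pointwise, and the lower right block of its derivative on $\Gamma$ is
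\[ I-2\,c'c'^{\top}/|c'|^2 . \]
As $\Lambda\to\infty$, this tends uniformly to the reflection with normal $\nu(t)$. Conjugation by $\iota$ takes slides to slides, so in a product of an even number of these maps the factors $\iota$ cancel. We may therefore assume that $\|M-I\|\le1/10$.

Next, precompose with the slide $(t,y)\mapsto(t-b(t)\theta(y),y)$, where $\theta$ is uniformly small and $\theta(y)=y$ near $0$. This makes $b=0$. Finally, take a cutoff $\chi$ that equals $1$ near $\Gamma$, vanishes at distance $3\varepsilon$ from $\Gamma$, and has $|\nabla\chi|\le1/\varepsilon$. The derivative of $\Id+\chi\cdot(f-\Id)$ is within $4/10+o(1)$ of $I$ as $\varepsilon\to0$. Lemma~\ref{lem:basic}(d) applies.
\end{proof}

The next lemma passes from arcs to open sets by squeezing a flow into thin tubes.

\begin{lemma}\label{lem:tubes}
Let $f$ be an orientation-preserving diffeomorphism that is short near every finite system of segments on distinct lines parallel to $e_l$. Then $fuf^{-1}$ is short for every $l$-flow $u$.
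\end{lemma}
\begin{proof}
Take $l=1$ and write points as $(t,y)$. Fix a compact cube $K$ containing a neighborhood of $\supp u$.

\emph{Claim.} There is $\delta_0>0$ such that $fsf^{-1}$ is short whenever $s$ is a smooth slide supported in finitely many disjoint boxes in $K$ of diameter less than $\delta_0$.

For small $\rho$, the map $f^{-1}$ is short near every closed cube of side $3\rho$ that meets $f(K)$. To see this, compose it with the inverse of its affine approximation at the center, cut off, and use Lemma~\ref{lem:basic}(d). Choose $\delta_0$ so that the images of the boxes under $f$ have diameter less than $\rho$. Assign each box to a cube $B$ of the grid of mesh $\rho$ that meets its image. Let $s_B$ be the part of $s$ in the boxes assigned to $B$. It is a slide, so $fs_Bf^{-1}$ is short, and it is supported in the open cube $3B$ with the same center and triple side. The cubes $3B$ fall into $3^d$ families of disjoint cubes. The claim follows from Lemma~\ref{lem:basic}(b,c).

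Now cover $\R^{d-1}$ by the open cubes $P$ of side $2\delta$ centered on $\delta\Z^{d-1}$. Divide them into $5^{d-1}$ families, in each of which the doubles $2P$ are disjoint. A partition of unity in $y$ splits the vector field of $u$ into commuting fields, one for each family. So we may assume that $u$ is supported in $I\times\bigcup_jP_j$, where $I$ is a compact interval and the finitely many cubes $2P_j$ are disjoint. Let $y_j$ be their centers.

Choose cutoffs $\psi(t)$ equal to $1$ on $I$, and $\beta_j(y)$ equal to $1$ on $P_j$ and supported in $2P_j$. For $0<\eta<1$, let $c$ be the product of the time-one maps of
\[ (\log\eta)\,\psi(t)\sum_j\beta_j(y)\,(y-y_j)_m\,e_m,\qquad m=2,\dots,d, \]
where the coordinates of $y$ are indexed by $2,\dots,d$. On $I\times P_j$ we have $c(t,y)=(t,y_j+\eta(y-y_j))$. A partition of unity in $t$ splits each of these flows into five slides, each supported in disjoint boxes of diameter $O(\delta)$. Fix $\delta$ and $\psi$ so that the claim applies to them. Then $fcf^{-1}$ is short for every $\eta$.

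The map $cuc^{-1}$ is a slide. As $\eta\to0$, its support approaches the fixed segments $I\times\{y_j\}$. By hypothesis, $f(cuc^{-1})f^{-1}$ is short for small $\eta$. Hence so is
\[ fuf^{-1}=(fcf^{-1})^{-1}\,\bigl(f\,cuc^{-1}f^{-1}\bigr)\,(fcf^{-1}). \qedhere \]
\end{proof}

In dimension three, projections of arcs have crossings, and we must remove them.

\begin{lemma}\label{lem:three}
If $d=3$, every arc system is carried to a plain one by a short map.
\end{lemma}
\begin{proof}
Write points as $(p,z)\in\R^2\times\R$. We first show that an orientation-preserving diffeomorphism $F$ that preserves $z$ is short near every compact set $K$. An arc system lying in finitely many horizontal planes is plain: use the projection $p+(\Lambda z,0)$ with $\Lambda$ large. By Lemmas~\ref{lem:arcs} and \ref{lem:tubes}, $FuF^{-1}$ is short for all $1$-flows and $2$-flows $u$. The image under $F$ of a long segment of the $z$-axis is plain, since $z$ increases along it. So $F$ equals a short map $G$ on a neighborhood of this segment. Choose a product $c$ of a $1$-flow and a $2$-flow that sends $K$ into that neighborhood. Near $K$ we have $F=(Fc^{-1}F^{-1})Gc$, which is short.

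Now join the given arcs into one arc. After a linear change, its horizontal projection is an immersed curve whose multiple points are finitely many transverse double points, away from its ends. Cut it into consecutive subarcs $\gamma_1,\dots,\gamma_n$, each containing at most one passage through a double point, and none at its ends. Take small disjoint closed discs $D_j$ around the junctions of $\gamma_j$ and $\gamma_{j+1}$, each meeting the curve in a single short subarc transverse to $\partial D_j$.

Put $z_i=-i$ if $\gamma_i$ passes under at a crossing, and $z_i=i$ otherwise. Choose a new smooth height function that equals $z_i$ on the part of $\gamma_i$ outside the discs and lies between $z_j$ and $z_{j+1}$ over $D_j$. It has the same order as the old height at every crossing. Locally in $p$, the change of height is therefore realized by a map $z\mapsto a(p)z+b(p)$ with $a>0$. A partition of unity in $p$ gives one smooth slide that realizes it everywhere.

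We construct compactly supported vector fields $X_i$ on $\R^2\setminus\bigcup_{j\ge i-1}D_j$, for $i=2,\dots,n$, whose time-one maps $H_i$ make $\gamma_1,H_2(\gamma_2),\dots,H_n(\gamma_n)$ an embedded arc. Suppose this is done up to $i-1$. Let $w$ be the part of the arc built so far that ends at its entry point $q$ into $D_{i-1}$. It meets $\bigcup_{j\ge i-1}D_j$ only at $q$, because the earlier maps fix these discs. Also $q\notin\gamma_i$. A flow along $w$, supported away from these discs, shrinks $w$ into any given neighborhood of $q$. Reversing it, we obtain $X_i$ with $H_i^{-1}(w)\cap\gamma_i=\emptyset$. This completes the induction.

Let $\beta$ be a smooth function supported in $(-1/2,1/2)$ with $\beta(0)=1$. Define $F$ in the slab $|z-z_i|<1/2$ by flowing $p$ along $X_i$ for time $\beta(z-z_i)$, and let $F=\Id$ elsewhere. This slab meets the spatial arc only in the horizontal part of $\gamma_i$ and over discs $D_j$ with $j\ge i-1$. Hence the projection of the image of the spatial arc is the embedded arc just constructed. By the first paragraph, $F$ is short near the spatial arc.
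\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
By Lemmas~\ref{lem:arcs} and \ref{lem:three}, every orientation-preserving diffeomorphism satisfies the hypothesis of Lemma~\ref{lem:tubes} for all $l$. Let $h$ have compact support in $Q$. Choose a product $c$ of $d$ flows supported in $Q$ that sends $\supp h$ into a very small ball. Then $ch^{-1}c^{-1}$ is close to $\Id$, so $hch^{-1}c^{-1}$ is close to $h$. By Fact~\ref{f:smooth}, this map is a uniform limit of maps $fcf^{-1}c^{-1}$, where $f$ is a diffeomorphism with $f(\supp c)\subset Q$. These are short by Lemma~\ref{lem:tubes} and are supported in $Q$. Apply Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Step 2: From arbitrary layers to layers with good directions}
A \emph{tuple of $n$ rounds} is a sequence $\ba=(a_1,\dots,a_{nd})$, where $a_i$ is a periodic slide along $e_{l(i)}$ and $l(i)\equiv i\pmod d$. Its \emph{partial products} are $F_0=\Id$ and $F_i=a_i\cdots a_1$. Its \emph{product} is $F_{nd}$. All constructions in Steps 2 and 3 are periodic, and components are taken in $\T^d$.

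\begin{definition}[Tame pairs]
A tuple $\ba$ and an open set $\Omega\subset\T^d$ form a \emph{tame pair} if
\begin{itemize}
\item the complement of $\Omega$ is covered by countably many affine hyperplanes,
\item every $F_i$ is locally affine on $\Omega$, and
\item there is a countable set of affine maps such that, at every point of $\R^d$, each $F_i$ has the same value as one of them.
\end{itemize}
The \emph{directions} on a component of $\Omega$ are the constant vectors $v_i=(DF_{i-1})^{-1}e_{l(i)}$.
\end{definition}

The $d$ directions of any round form a basis. Indeed, the derivative of the partial product at the start of the round sends its $k$th direction into $e_k+\operatorname{span}(e_1,\dots,e_{k-1})$.

Every tuple is a limit of tuples that belong to tame pairs. To see this, interpolate each slide linearly on a fine periodic Freudenthal triangulation. Each simplex has an edge parallel to each axis, so the interpolant is again a slide.

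We say that $b\in\G$ \emph{follows $v_i$} if it is the identity outside $\Omega$ and moves each $x\in\Omega$ along a segment in $\Omega$ parallel to $v_i$. Then $F_{i-1}bF_{i-1}^{-1}$ is a slide along $e_{l(i)}$. If $b_i$ follows $v_i$ for each $i$, we obtain a new tuple and its partial products by
\begin{equation}\label{eq:insert}
a_i'=a_i\,F_{i-1}b_iF_{i-1}^{-1},\qquad F_i'=F_i\,b_i\cdots b_1 .
\end{equation}
The new tuple tends to $\ba$ as the $b_i$ tend to $\Id$.

Suppose that $b\in\G$ is the identity outside a component $P$ and moves points parallel to the vector $v_i$ of that component. Then $b$ follows $v_i$. Indeed, it is increasing on each line parallel to $v_i$, so it preserves each interval in which this line meets $P$.

\begin{lemma}[A move]\label{lem:move}
Let $(\ba,\Omega)$ be tame. For each component $P$, choose an index $i$ and a finite set $\mathcal C$ of linear forms such that $0$ is interior to the convex hull of $\mathcal C$ and $|\alpha(v_i)|\le1/2$ for all $\alpha\in\mathcal C$. Then there is a tame pair $(\ba',\Omega')$, with $\ba'$ arbitrarily close to $\ba$ and $\Omega'\subset\Omega$, that has the following property. On each component of $\Omega'$ inside $P$, there is $\alpha\in\mathcal C$ such that
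\begin{equation}\label{eq:move}
v_j'=v_j\quad(j\le i),\qquad v_j'=v_j-\frac{\alpha(v_j)}{1+\alpha(v_i)}\,v_i\quad(j>i).
\end{equation}
\end{lemma}
\begin{proof}
The function $q(x)=\min_{\alpha\in\mathcal C}\alpha(x)$ is negative for $x\ne0$. So the pyramid $\max\{0,r+q(x-x_0)\}$ has small compact support when $r>0$ is small. Choose pyramids of small height whose supports lie in $P$ and are locally finite in $P$, and whose sets of positivity cover $P$. Let $\varphi$ be their supremum.

The function $\varphi$ is Lipschitz and vanishes outside $P$. On $P$ it is positive and locally piecewise affine, with derivatives in $\mathcal C$. It satisfies $|\varphi(x+tv_i)-\varphi(x)|\le|t|/2$. Thus $x+\varphi(x)v_i$ is a homeomorphism that is the identity outside $P$.

Do this in all components, with displacements that are small and tend to zero along an enumeration of the components. Combine the maps with index $i$ into one homeomorphism $b_i$, and use \eqref{eq:insert}. Let $\Omega'$ be the set of points of $\Omega$ near which the corresponding $\varphi$ is affine. The new pair is tame. On $P$, the partial products with index less than $i$ are unchanged, and the others are precomposed with $b_i$. Formula \eqref{eq:move} follows by inverting $Db_i=I+v_i\otimes\alpha$.
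\end{proof}

We cannot choose which $\alpha\in\mathcal C$ occurs at a given point, and $\mathcal C$ cannot lie in a hyperplane. So one move cannot impose a prescribed linear condition everywhere. It can, however, impose one of two conditions at every point. The next proof uses this observation, and it is here that the perturbation needs $d\ge3$.

A \emph{stage} consists of $3d-1$ consecutive rounds. A \emph{block} is a tuple of $3d\,2^dn_0$ stages. We give its stages the \emph{types} $1,1,1,2,2,2,\dots,d,d,d$, repeated $2^dn_0$ times.

\begin{definition}[Ready pairs]
A tame pair $(\ba,\Omega)$, where $\ba$ is a block, is \emph{ready} if the following holds on each component of $\Omega$. In each stage of type $l$, the directions outside the first and last rounds include a basis of the hyperplane $\{x_l=0\}$.
\end{definition}

\begin{lemma}\label{lem:ready}
Every block is a limit of blocks that belong to ready pairs.
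\end{lemma}
\begin{proof}
Start with a tame pair and treat the stages in increasing order. Consider a stage of type $l$, and put $\xi(x)=x_l$. Divide its inner rounds into $d-1$ consecutive groups of three. Suppose that, on each component, the first $n-1$ groups contain a basis of an $(n-1)$-dimensional subspace $L\subset\ker\xi$. We obtain one more vector from the $n$th group by two moves. All choices may depend on the component.

Choose $i$ in the first round of the group with $\xi(v_i)\ne0$. The subspace $H=L+\R v_i$ has dimension $n<d$. Choose $j$ in the second round with $v_j\notin H$. Since $d\ge3$, we can choose $m$ in the third round so that $v_i,v_j,v_m$ are linearly independent.

The first move has index $j$. It keeps $v_i$ and $v_j$ and adds a multiple of $v_j$ to $v_m$. At most one multiple puts the result in $H$. The forms $\alpha$ that give this multiple lie in an affine hyperplane, and we choose $\mathcal C$ to avoid it. After the move, $v_i,v_j,v_m$ are still independent, and $v_j,v_m\notin H$ on every new component.

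The second move has index $i$. For $k\in\{j,m\}$, consider the affine hyperplane of forms
\[ \Pi_k=\Bigl\{\alpha:\ \alpha(v_k)=\frac{\xi(v_k)}{\xi(v_i)}\bigl(1+\alpha(v_i)\bigr)\Bigr\}. \]
By independence, $\Pi_j$ and $\Pi_m$ meet each of the two slices $\alpha(v_i)=\pm1/2$ in nonparallel hyperplanes of that slice. The convex hull of two nonparallel hyperplanes is the whole slice. Hence there is a finite set $\mathcal C\subset\Pi_j\cup\Pi_m$, contained in these slices, with $0$ interior to its convex hull.

By \eqref{eq:move}, on every new component either $v_j'$ or $v_m'$ lies in $\ker\xi$. Neither lies in $H$, since each has changed by a multiple of $v_i\in H$. We have therefore gained a direction in $\ker\xi\setminus L$.

A move does not alter earlier directions, so nothing gained before is lost. There are finitely many moves, and each can be made arbitrarily small.
\end{proof}

\subsection{Step 3: From good directions to local density}
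We first show that a ready stage can imitate a slide that varies slowly in the transverse variables. No bound is needed in the sliding variable.

\begin{lemma}\label{lem:imitate}
Let $(\ba,\Omega)$ be ready and let $K'\subset\Omega$ be compact. There are $\kappa,C>0$ with the following property. Let $s(x)=x+\varphi(x)e_l$ be a periodic slide supported in $K'$, where $\varphi$ is $\kappa$-Lipschitz on each hyperplane $\{x_l=t\}$. Then, for any stage of type $l$, each of $s$ and $s^{-1}$ is a composition of maps $b_i$, applied in increasing order of the indices $i$ of that stage, where $b_i$ follows $v_i$ and $\sup|b_i-\Id|\le C\sup|\varphi|$.
\end{lemma}
\begin{proof}
Only finitely many components meet $K'$. The restriction of $\varphi$ to one of them, extended by zero, defines a slide with the same Lipschitz bound. So we may treat one component at a time.

Let $u_1,\dots,u_{d-1}$ be a basis of $\{x_l=0\}$ among the inner directions of the stage, listed in order. Let $u_d$ be a direction of the last round outside this hyperplane. Write $e_l=\sum_kc_ku_k$, and put
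\[ w_k=c_1u_1+\dots+c_ku_k,\qquad G_k(x)=x+\varphi(x)w_k . \]
Take $\kappa$ with $\kappa|w_k|<1$ for $k<d$. For these $k$, the map $G_k$ preserves each hyperplane $\{x_l=t\}$ and is the identity plus a contraction on it. Hence $G_k\in\G$. Also $G_0=\Id$ and $G_d=s$. The homeomorphism $G_kG_{k-1}^{-1}$ is supported in $\supp\varphi$ and moves points parallel to $u_k$ by at most $|c_ku_k|\sup|\varphi|$. Use these maps at the chosen indices and the identity at the others.

For $s^{-1}$, list the basis in reverse order, take $u_d$ from the first round, and invert the resulting factorization of $s$.
\end{proof}

The next lemma removes the Lipschitz condition for slides supported in small cubes. The size of the cubes does not depend on the slides.

\begin{lemma}\label{lem:absorb}
Let $(\ba,\Omega)$ be ready, with product $\Phi$. Let $K\subset\Omega$ be compact and let $\mathcal V$ be a neighborhood of $\ba$. There are open sets $V_1,\dots,V_{2^d}\subset\T^d$ covering $K$ with the following property. If $h_k\in\G$ is supported in $V_k$ for each $k$, then $\Phi\,h_{2^d}\cdots h_1$ is a limit of products of tuples in $\mathcal V$.
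\end{lemma}
\begin{proof}
Take a Lipschitz function $\chi\colon\T^d\to[0,1]$ that equals $1$ near $K$ and is supported in the interior of a compact set $K'\subset\Omega$. Let $\kappa,C$ be given by Lemma~\ref{lem:imitate}. Let $\rho$ be the reciprocal of a large even integer. The open cubes of side $3\rho/2$ centered on $\rho\Z^d$ cover $\T^d$. Sort them by the $2^d$ cosets of $2\rho\Z^d$, so that cubes of one class have disjoint closures. Let $V_k$ be the union of the cubes of class $k$ that meet $K$. We choose $\rho$ so small that
\begin{itemize}
\item $\chi=1$ on every $V_k$, and the closed $\rho$-neighborhood of $\supp\chi$ lies in $K'$,
\item $2\rho\Lip\chi\le\kappa$, and
\item the tuple \eqref{eq:insert} lies in $\mathcal V$ whenever $\sup|b_i-\Id|\le2C\rho$ for all $i$.
\end{itemize}

Apply Proposition~\ref{prop:approx} in each cube. It follows that $h_{2^d}\cdots h_1$ is a limit of products of $2^dn_0$ rounds of smooth periodic slides, each supported in one of the $V_k$. The block has three stages of the right type for each of these slides. By \eqref{eq:insert} and Lemma~\ref{lem:imitate}, it is enough to write each such slide $s(x)=x+\varphi(x)e_l$ as
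\[ s=c^{-1}s'c, \]
where $c$ and $s'$ satisfy the hypothesis of Lemma~\ref{lem:imitate} and move points by at most $2\rho$.

Let $s$ be supported in $V_k$. The $l$th coordinates of the centers of class $k$ form a coset of $2\rho\Z$. Let $\hat x$ be obtained from $x$ by replacing $x_l$ with a nearest point of this coset, and put $t=x_l-\hat x_l\in[-\rho,\rho]$. For $0<\eta<1$, take an increasing homeomorphism $\theta$ of $[-\rho,\rho]$ with $\theta(t)=\eta t$ for $|t|\le3\rho/4$. Define
\[ c(x)=x+\chi(\hat x)\,\bigl(\theta(t)-t\bigr)\,e_l . \]
This map is continuous because $\theta(\pm\rho)=\pm\rho$. On each segment where $\hat x$ is constant, it is a convex combination of $\theta$ and the identity. So $c$ is a periodic slide supported in $K'$. Its displacement is at most $2\rho$ and is $\kappa$-Lipschitz on the hyperplanes where $x_l$ is constant. These bounds hold for every $\eta$.

On $V_k$, the map $c$ multiplies $t$ by $\eta$. Thus $s'=csc^{-1}$ is supported in $V_k$. Its displacement is $\eta\,\varphi(\hat x+\eta^{-1}te_l)$ for $|t|\le3\eta\rho/4$, and zero otherwise. On each hyperplane where $x_l$ is constant, this has Lipschitz constant at most $\eta\Lip\varphi$. Choose $\eta$ with $\eta\Lip\varphi\le\kappa$.
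\end{proof}

One block may fail on a set of codimension one. With $d+1$ blocks, no point is left out.

\begin{proposition}\label{prop:dense}
Consider tuples made of $d+1$ consecutive blocks. For every nonempty open set $\mathcal V$ of such tuples, the products of the tuples in $\mathcal V$ are dense in a nonempty open subset of $\G$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ready}, some tuple in $\mathcal V$ has blocks that belong to ready pairs. Let their products be $\Phi_j$ and their open sets be $\Omega_j$, for $j\in[d+1]$.

We may replace $\Phi_j$ by $\Phi_j+t_j$ for any small $t_j\in\R^d$. Indeed, let $T_k$ be translation by the first $k$ coordinates of $t_j$. In the last round of the block, replace the $k$th slide $s_k$ by $T_ks_kT_{k-1}^{-1}$. This is again a slide along $e_k$, and the pair remains ready with the same $\Omega_j$.

We choose $t_1,\dots,t_d$ so that there is no sequence
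\[ y_1\in\R^d,\qquad y_{j+1}=\Phi_j(y_j)+t_j,\qquad y_j\notin\Omega_j\ \text{ for all }j\in[d+1]. \]
For such a sequence, each $y_j$ lies on one of countably many hyperplanes, and $\Phi_j$ agrees at $y_j$ with one of countably many affine maps. Fix these choices. They give $d+1$ affine equations in $(y_1,t_1,\dots,t_d)$. The first involves only $y_1$. The $(j+1)$st has a nonzero coefficient on $t_j$ and involves no later translation. So their linear parts are independent, and the solutions form an affine subspace of codimension $d+1$. Its projection to the variables $(t_1,\dots,t_d)$ has measure zero. Almost every small choice of translations therefore works.

Absorb the translations into the $\Phi_j$, and put $E_0=\Id$ and $E_j=\Phi_j\cdots\Phi_1$. The sets $E_{j-1}^{-1}(\Omega_j)$ cover $\T^d$. Choose compact sets $K_j\subset\Omega_j$ whose preimages still cover. Apply Lemma~\ref{lem:absorb} to each block, using neighborhoods whose Cartesian product lies in $\mathcal V$. We obtain open sets $V_{j,k}$ such that the sets $E_{j-1}^{-1}(V_{j,k})$ cover $\T^d$.

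Apply Fact~\ref{f:frag} to this cover, and lift the factors to elements of $\G$ near $\Id$. Every $h$ in some neighborhood of $\Id$ in $\G$ then has the form
\[ h=(E_d^{-1}g_{d+1}E_d)\cdots(E_1^{-1}g_2E_1)\,g_1,\qquad g_j=h_{j,2^d}\cdots h_{j,1}, \]
with $h_{j,k}$ supported in $V_{j,k}$. Hence
\[ E_{d+1}h=(\Phi_{d+1}g_{d+1})\cdots(\Phi_1g_1). \]
By Lemma~\ref{lem:absorb}, this is a limit of products of tuples in $\mathcal V$.
\end{proof}

\subsection{Step 4: From boxes to shells}
Theorem~\ref{thm:main}(B) is now available. Recall that $A^+=\{r/\lambda<|x|<\lambda R\}$ for $A=\{r<|x|<R\}$, where $\lambda=100d$.

\begin{proposition}\label{prop:shell}
Let $g_t$, $t\in[0,1]$, be an isotopy from $\Id$ supported in a compact subset of a shell $A$. Then $g_1$ is a product of slides with compact support in $A^+$, whose number is bounded in terms of $d$ alone.
\end{proposition}
\begin{proof}
Call such a product \emph{admissible}, and put $A'=\{r/2<|x|<2R\}$.

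(i) \emph{A homeomorphism supported in $A'$ and sufficiently close to $\Id$ is admissible.} Cover $\overline{A'}$ by $2^d$ families of disjoint small cubes in $A^+$. Apply Fact~\ref{f:frag}, Theorem~\ref{thm:main}(B), and Lemma~\ref{lem:basic}(c).

(ii) \emph{A homeomorphism whose support $K\subset A'$ misses a ray from the origin is admissible.} Every rotation agrees on $A'$ with an admissible map. Indeed, write it as $e^X$ with $X$ skew-symmetric and $\|X\|\le\pi$. Take a cutoff $\beta$ that equals $1$ on $[r/2,2R]$, is supported in $(r/4,4R)$, and has $|t\beta'(t)|$ bounded by an absolute constant. For a fixed large $m$, Lemma~\ref{lem:basic}(d) applies to $x\mapsto e^{\beta(|x|)X/m}x$, and its $m$th power is the required map. So we may assume that the ray is the negative $x_d$-axis.

Write $x=(x',x_d)$, and put $a=r/(4\sqrt d)$ and $b=4R$. Then
\[ K\subset\{2a\le\|x\|_\infty\le b/2\},\qquad \{a<\|x\|_\infty<b\}\subset A^+. \]
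Use a horizontal outward flow, supported in the box $(-b,b)^{d-1}\times(-b,-a)$, to move the part of $K$ with $x_d\le-2a$ into $\{\|x'\|_\infty\ge2a\}$. This map is admissible by Theorem~\ref{thm:main}(B). Every point of the new set has $\|x'\|_\infty\ge2a$ or $x_d\ge2a$. One upward slide supported in $\{a<\|x'\|_\infty<b\}\times(-b,b)$ now moves the set into the box $(-b,b)^{d-1}\times(a,b)$. Conjugate by these maps and apply Theorem~\ref{thm:main}(B) again.

(iii) \emph{Let $u$ be the time-one map of a smooth radial vector field, and let $F$ be a homeomorphism, both with compact support in $A'$. Then $FuF^{-1}$ is admissible.} Take a closed shell $S\subset A'$ containing these supports in its interior. By Fact~\ref{f:smooth} and (i), we may replace $F$ by a nearby diffeomorphism with $F(S)\subset A'$.

Cover the unit sphere by $d$ families of small open discs, with disjoint closures within each family. Such a cover comes from a fine triangulation. A partition of unity on the sphere splits $u$ into $d$ radial flows. Let $u_0$ be one of them. Take a homeomorphism $c$ supported in $S$ that preserves $|x|$, moves directions only within slightly larger disjoint discs, and sends $\supp u_0$ into a thin neighborhood of finitely many fixed radial segments in $S$. If the discs are small enough, $FcF^{-1}$ is admissible by (i), however thin this neighborhood is. The images of the segments under $F$ are smooth arcs. Since $d\ge3$, they miss some ray from the origin. So $F(cu_0c^{-1})F^{-1}$ is admissible by (ii) when the neighborhood is thin enough. Hence $Fu_0F^{-1}$ is admissible.

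(iv) We finish with the displacement argument of \cite{BIP}. Put $r_0=3r/4$. Choose $u$ as in (iii) so that, for $r_0\le|x|\le R$, it changes the radius to $r_0+\eta(|x|-r_0)$, where $\eta(R-r_0)<r/4$. The sets $u^i(A)$, $i\ge0$, are disjoint, and the maps $u^i$ are uniformly equicontinuous on $A$. Define
\[ F=\prod_{i=0}^{m-1}u^i\,g_{1-i/m}\,u^{-i}. \]
Then
\[ (FuF^{-1})\,u^{-1}=g_1\prod_{i=1}^{m}u^i\bigl(g_{1-i/m}\,g_{1-(i-1)/m}^{-1}\bigr)u^{-i}. \]
The left side is admissible by (iii), used for $F$ and for $\Id$. The factors of the last product have disjoint supports and tend uniformly to $\Id$ as $m\to\infty$. For large $m$, that product is admissible by (i). Hence $g_1$ is admissible.
\end{proof}

\section{Proof of Theorem~\ref{thm:exceptions}: The exceptional dimensions}\label{app:exceptions}
Let $d=2$. For two paths with $x(t)\ne y(t)$, let $\Delta$ be the total change of the argument of $x(t)-y(t)$. A slide $s$ keeps one component of a difference vector. When that component is zero, it keeps the sign of the other. So $s(x)-s(y)$ is never a negative multiple of $x-y$, and applying $s$ to both paths changes $\Delta$ by at most $2\pi$. The same holds for a positive definite linear map, while isometries preserve $|\Delta|$. By polar decomposition, a composition of $n$ slides and affine maps increases $|\Delta|$ by at most $2\pi n$.

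In complex notation, let $f(z)=z\,e^{i\log|z|}$ for $0<|z|\le1$, and $f(z)=z$ elsewhere. Take $x(t)=t\in[r,1]$ and $y(t)=0$. Then $\Delta=0$, while the image paths have $|\Delta|=\log(1/r)$. This is unbounded as $r\to0$, so no finite composition agrees with $f$ on the unit disc.

Let $d=4$. By Lemma~\ref{lem:basic}(a) and mollification, every slide is a locally uniform limit of compactly supported smooth slides. Here the mollified displacement is multiplied by a constant slightly less than $1$ to make the derivative positive. So every finite composition of slides and affine maps is a locally uniform limit of diffeomorphisms. Take the embedding of Fact~\ref{f:four}, composed with a reflection if necessary, and a compact set on which it is not a uniform limit of diffeomorphisms. By the consequence of Fact~\ref{f:iso}, it agrees there with a compactly supported homeomorphism. \qed

\section{Proofs of the corollaries}\label{app:cor}
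\begin{proof}[Proof of Corollary~\ref{cor:maps}]
We may assume that $f\colon U\to\R^d$ preserves orientation. Take an orientation-preserving homeomorphism $e\colon\R^d\to U$. On $e^{-1}(K)$, the embeddings $e$ and $fe$ agree with compactly supported homeomorphisms $h_1$ and $h_2$. Then $f=h_2h_1^{-1}$ on $K$, and Theorem~\ref{thm:main} gives the first part. For the second, each slide is a locally uniform limit of compactly supported smooth slides, as in Appendix~\ref{app:exceptions}, and composition is continuous for locally uniform convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
By the theorem of Oxtoby and Ulam \cite{OU}, a measure with these properties is the pushforward of the uniform distribution by a homeomorphism of $[0,1]^d$ that fixes the boundary pointwise. Extend it by the identity and apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
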